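\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\pr}{{\rm pr}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\T}{{\scriptscriptstyle\top}}
\newcommand{\eop}{\hfill$\square$}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\centering {\large\bf A short proof of asymptotic normality for the
Li--Qin--Liu estimators with non-ignorable missing data}\par}

\bigskip
\hrule

{\small
\begin{quotation}
\noindent
Li, Qin and Liu estimate the mean of an outcome with non-ignorable missing
values by combining a least-squares fit, an induced logistic regression, and a
ratio of exponential moments of the residuals. Their main results state that
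the estimators of the model parameters and of the mean are asymptotically
normal. We give a short and self-contained proof. The ratio and the final
estimator are themselves least-squares solutions, so the procedure is a chain
of four minimizations, of which the last three are convex. One inequality,
applied to each minimization in turn, gives existence, the root-$n$ rate, and
the linear expansion together. No uniform law of large numbers, fixed-point
theorem, block inversion, or delta method is needed. Examples show that the
printed statements require two amendments. The least-squares estimator must be
tight, which is necessary for its asymptotic normality and is automatic for a
linear model or a compact parameter set. Also, one coefficient in the variance
of the mean estimator contains two misprints.
\end{quotation}
}

\hrule
\bigskip

\section{Introduction}

With non-ignorable missing data, the chance that an outcome is recorded depends
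on the outcome itself, so its mean cannot be recovered without a model. Let $Y$
be the outcome and $X$ a fully observed covariate, and let $R$ equal 1 when $Y$
is recorded and 0 when it is not. The target is $\tau_0=\e(Y)$.

Under a logistic model for $\pr(R=1|X,Y)$, the outcome distribution of the
non-respondents is an exponential tilt of that of the respondents (Kim and Yu,
2011). It is therefore natural to model the latter, as Riddles et al.\ (2016)
and Liu et al.\ (2022) did parametrically. Li, Qin and Liu (2025), hereafter
LQL, required only a location-shift model with an unknown error distribution.
Their Theorem~1 gives the limiting distribution of the parameter estimators,
and their Theorem~2 gives that of the estimator of $\tau_0$.

Several general routes lead to results of this kind. The classical one expands
an estimating equation about a consistent root (Cram\'er, 1946; van der Vaart,
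1998, Section~5.6), and handles multi-step estimators by stacking their
equations (Newey, 1984; Newey and McFadden, 1994, Section~6). Consistency has
to be supplied first. Aitchison and Silvey (1958) obtained a consistent root
from a sign condition on a small sphere and Brouwer's theorem, and Kuchibhotla
(2018) obtained both the root and its expansion from Banach's fixed-point
theorem. Closest to our argument is that of Hjort and Pollard (2011), who
derived consistency and normality together for convex criteria. They used the
fact that pointwise convergence of random convex functions is locally uniform.

In this paper, we recall the LQL estimators and what the classical route
requires for them (Section~2). We then rewrite the procedure as four
minimizations, so that both theorems follow from one elementary lemma
(Section~3). The lemma combines Cram\'er's expansion, the sign condition, and
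the use of convexity just mentioned, and we claim no novelty for these
ingredients. The contribution is the reduction to this lemma. For a nonlinear
regression function, we also use the covering argument of Wald (1949) once. Two
examples show why the printed statements have to be amended (Section~4). The
Appendix contains the complete proofs, which use no result of LQL.

\section{The estimators and the classical argument}

We have $n$ independent copies $(x_i,y_i,r_i)$ of $(X,Y,R)$, and $\Pn$ denotes
the sample average. The model is
\begin{equation}\label{model}
\pr(R=1|X,Y)=\frac{1}{1+\exp(\alpha_*+X_1^\T\beta_0+\gamma_0Y)},
\qquad Y=\mu(X;\xi_0)+\epsilon ,
\end{equation}
where $X_1$ is a subvector of $X$. Given $R=1$, the error $\epsilon$ is
independent of $X$ and has mean zero and variance $\sigma^2<\infty$. The true
value $\xi_0$ is an interior point of the parameter set $\Xi$. As in
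Section~3.1 of LQL, it is identifiable:
$\pr\{R=1,\ \mu(X;\xi)\ne\mu(X;\xi_0)\}>0$ for $\xi\ne\xi_0$.

For $\theta=(\alpha,\beta^\T,\gamma)^\T\in\mathbb{R}^p$, put
\begin{align*}
\epsilon(\xi)&=Y-\mu(X;\xi), & z(\xi)&=(1,X_1^\T,\mu(X;\xi))^\T,\\
w(\gamma,\xi)&=Re^{\gamma\epsilon(\xi)}, &
\pi(\theta,\xi)&=1/\{1+e^{\theta^\T z(\xi)}\}.
\end{align*}
The estimator $\hat\xi$ minimizes $\Pn\{R\epsilon(\xi)^2\}$ over $\Xi$. The
estimator $\hat\theta$, with last element $\hat\gamma$, maximizes the Bernoulli
likelihood of the $r_i$ with success probabilities $\pi(\theta,\hat\xi)$.
Finally,
\begin{equation}\label{tauhat}
\hat\tau=\Pn\mu(X;\hat\xi)+(1-\Pn R)\,\hat m,
\qquad
\hat m=\frac{\Pn\{w(\hat\gamma,\hat\xi)\epsilon(\hat\xi)\}}
{\Pn w(\hat\gamma,\hat\xi)} .
\end{equation}
Ties are broken in any measurable way. The estimating functions for $\xi$ and
$\theta$ are
\[
S_{11}(\xi)=R\epsilon(\xi)\nabla_\xi\mu(X;\xi),\qquad
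S_{12}(\theta,\xi)=\{R-\pi(\theta,\xi)\}z(\xi).
\]
A function written without its parameters is evaluated at their true values.

The classical argument has three stages. First, one proves that
$(\hat\xi,\hat\theta)$ is consistent. This uses either a uniform law of large
numbers with a global uniqueness condition, or a fixed-point construction of a
root that must then be identified with the estimator. Second, one expands the
stacked equations, inverts their block Jacobian, and multiplies out a sandwich
matrix. Third, one expands the three parameter-dependent averages in
\eqref{tauhat} and applies the delta method. The third stage can be absorbed
into the second, but consistency is then needed for a longer vector.

The hypotheses of LQL and the form of their variance correspond to these
stages. Their own proofs are in supplementary material that we have not seen,
so our comparison is with the argument just described.

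\section{Sequential minimization approach}

\subsection{Distribution of the errors}

We need two known consequences of \eqref{model}, which we derive for
completeness. First, independence among the respondents gives
\begin{equation}\label{factor}
\e\{Ra(\epsilon)b(X)\}=\e\{Ra(\epsilon)\}\,\e\{b(X)|R=1\},
\end{equation}
and the product on the left is integrable whenever both expectations on the
right are finite.

Second, let $\pi_0=\pr(R=1|X)$, $\eta_0=\e(R)$, $\mu_0=\e\{\mu(X;\xi_0)\}$, and
$B_k=\e(w\epsilon^{k-1})$ for $k=1,2,3$. For any $a\ge0$,
\begin{align*}
\e\{(1-R)a(\epsilon)|X\}
&=\e\{Ra(\epsilon)e^{\alpha_*+X_1^\T\beta_0+\gamma_0Y}|X\}\\
&=\pi_0\,e^{\alpha_*+X_1^\T\beta_0+\gamma_0\mu(X;\xi_0)}\,
\e\{wa(\epsilon)\}/\eta_0 .
\end{align*}
Taking $a=1$ shows that $0<B_1<\infty$ and $\pi_0=\pi(\theta_0,\xi_0)$, where
$\theta_0=(\alpha_*+\log(B_1/\eta_0),\beta_0^\T,\gamma_0)^\T$. Dividing by the
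case $a=1$ gives $\e\{a(\epsilon)|R=0\}=\e\{wa(\epsilon)\}/B_1$. Hence the mean
$m_0$ and variance $v_0$ of a non-respondent's error satisfy
\begin{equation}\label{tilt}
m_0=\frac{B_2}{B_1},\qquad v_0=\frac{B_3}{B_1}-m_0^2,\qquad
\tau_0=\mu_0+(1-\eta_0)m_0 .
\end{equation}

\subsection{Estimation as four minimizations}

The ratio $\hat m$ is a weighted mean of the residuals, and $\hat\tau$ is the
ordinary mean of $\mu(X;\hat\xi)+(1-R)\hat m$. Both are therefore least-squares
solutions. Thus each of $\hat\xi$, $\hat\theta$, $\hat m$, and $\hat\tau$
minimizes a criterion $Q_n(t)=\Pn q(t,\hat s)$, in which $\hat s$ comes from
earlier steps. Table~\ref{steps} lists the losses. Those of steps 2--4 are
convex in $t$, and so is that of step~1 when $\mu$ is linear in $\xi$.

\begin{table}[ht]
\caption{The four minimizations.}\label{steps}
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccll}
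\hline
Step & $t$ & $s$ & Loss $q(t,s)$ & Gradient $f(t,s)=\nabla_tq(t,s)$\\
\hline
1 & $\xi$ & none & $R\epsilon(\xi)^2/2$ & $-S_{11}(\xi)$\\
2 & $\theta$ & $\xi$ & $\log\{1+e^{\theta^\T z(\xi)}\}-(1-R)\theta^\T z(\xi)$
  & $S_{12}(\theta,\xi)$\\
3 & $m$ & $(\gamma,\xi)$ & $w(\gamma,\xi)\{m-\epsilon(\xi)\}^2/2$
  & $w(\gamma,\xi)\{m-\epsilon(\xi)\}$\\
4 & $\tau$ & $(m,\xi)$ & $\{\tau-\mu(X;\xi)-(1-R)m\}^2/2$
  & $\tau-\mu(X;\xi)-(1-R)m$\\
\hline
\end{tabular}
\end{table}

The following lemma treats any one row. We write $\doteq$ for equality up to
$o_p(n^{-1/2})$, and $|\cdot|$ for the Euclidean or operator norm.

\begin{lemma}\label{lem}
Let $q(t,s)$ be a function of one observation and of Euclidean parameters $t$
and $s$, with gradient $f(t,s)$ in $t$. Suppose that
\begin{itemize}
\item[(i)] near $(t_0,s_0)$, the second partial derivatives of $f$ are bounded
in absolute value by an integrable random variable;
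\item[(ii)] at $(t_0,s_0)$, we have $\e(f)=0$ and $\e|f|^2<\infty$, the
Jacobians $\nabla_tf$ and $\nabla_sf$ have finite means $J_t$ and $J_s$, and
$J_t$ is positive definite.
\end{itemize}
Let $\hat s=s_0+O_p(n^{-1/2})$ and $Q_n(t)=\Pn q(t,\hat s)$. There is a closed
ball $U$ centred at $t_0$ such that, if $\hat t$ is a minimizer or a stationary
point of $Q_n$ on $U$ with probability tending to one, then
\begin{equation}\label{expansion}
\hat t-t_0\doteq-J_t^{-1}\{\Pn f+J_s(\hat s-s_0)\}=O_p(n^{-1/2}).
\end{equation}
If $q$ is convex in $t$, then with probability tending to one $Q_n$ has a
global minimizer and all its global minimizers lie in $U$.
\end{lemma}

Consistency of $\hat t$ is not assumed, and the rate delivered by one step is
exactly what the next step requires.

\subsection{Asymptotics}

Let $u=\nabla_\xi\mu(X;\xi_0)$, $\bar u=\e(u|R=1)$, and
\begin{align*}
A_1&=\e(Ruu^\T), & A_2&=\e\{\pi_0(1-\pi_0)zz^\T\},\\
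A_3&=\e\{\pi_0(1-\pi_0)zu^\T\}, & A_4&=\e(u).
\end{align*}
As in LQL, the moments that appear in a statement are understood to be finite.

\begin{assumption}\label{smooth}
The function $\mu$ is twice continuously differentiable in $\xi$. Near
$(\theta_0,\xi_0)$, one integrable random variable $g$ bounds the absolute
values of all second partial derivatives of {\rm(a)} $\mu(X;\xi)$,
{\rm(b)} $S_{11}(\xi)$ and $S_{12}(\theta,\xi)$, and {\rm(c)} $w(\gamma,\xi)$
and $w(\gamma,\xi)\epsilon(\xi)$.
\end{assumption}

This is the smoothness assumption of LQL. They label the arguments of the
functions in (c) as $(\theta,\gamma)$, but the defining formulas show that
$(\xi,\gamma)$ is meant.

\begin{assumption}\label{tight}
The estimator $\hat\xi$ is tight: for each $\delta>0$ there is a compact
$K\subset\Xi$ such that, for all large $n$, $\hat\xi$ exists and lies in $K$
with probability at least $1-\delta$.
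\end{assumption}

\begin{theorem}\label{thm1}
Let $A_1$ and $A_2$ be positive definite, and let Assumptions~\ref{smooth}
and~\ref{tight} hold. Then $\hat\theta$ exists with probability tending to one,
and $\sqrt n(\hat\xi^\T-\xi_0^\T,\hat\theta^\T-\theta_0^\T)^\T$ converges in
distribution to $N(0,\Sigma)$, where
\[
\Sigma=\begin{pmatrix}
\sigma^2A_1^{-1} & -\gamma_0\sigma^2A_1^{-1}A_3^\T A_2^{-1}\\
-\gamma_0\sigma^2A_2^{-1}A_3A_1^{-1} &
A_2^{-1}+\gamma_0^2\sigma^2A_2^{-1}A_3A_1^{-1}A_3^\T A_2^{-1}
\end{pmatrix}.
\]
\end{theorem}

\begin{remark}\rm
In place of Assumption~\ref{tight}, LQL require the population estimating
equations to have a unique root. We do not use that condition, and
Example~\ref{ex1} shows that it does not suffice. Assumption~\ref{tight} loses
nothing, because it follows from the conclusion of Theorem~\ref{thm1}: every
case in which the printed theorem is true is covered. It holds trivially if
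$\Xi$ is compact, and by Lemma~\ref{lem} if $\mu$ is linear in $\xi$, as in
both data analyses of LQL. If $\hat\xi$ is read instead as a consistent root of
$\Pn S_{11}(\xi)=0$, then Lemma~\ref{lem} applies to it directly and both
theorems hold as well. The proof of the lemma shows that such a root exists.
\end{remark}

To state the result for $\hat\tau$, let $e_p=(0,\ldots,0,1)^\T\in\mathbb{R}^p$,
\[
S=\big(R-\eta_0,\ S_{11}^\T,\ S_{12}^\T,\ \mu(X;\xi_0)-\mu_0,\ w-B_1,\
w\epsilon-B_2\big)^\T,\qquad V=\e(SS^\T).
\]

\begin{theorem}\label{thm2}
Under the conditions of Theorem~\ref{thm1}, $\hat\tau-\tau_0\doteq D^\T\Pn S$,
and so $\sqrt n(\hat\tau-\tau_0)$ converges in distribution to $N(0,D^\T VD)$.
The coefficients are
\begin{gather*}
D=\Big(-\frac{B_2}{B_1},\ H_1,\ H_2,\ 1,\ -(1-\eta_0)\frac{B_2}{B_1^2},\
\frac{1-\eta_0}{B_1}\Big)^\T,\\
H_1=\{A_4^\T-(1-\eta_0)\bar u^\T+\gamma_0H_2A_3\}A_1^{-1},\qquad
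H_2=-(1-\eta_0)v_0\,e_p^\T A_2^{-1}.
\end{gather*}
\end{theorem}

\begin{remark}\label{misprint}\rm
All entries of $D$ other than $H_1$ are those of LQL. They express $H_1$
through $C_k=\e(w\epsilon^{k-1}u)$, which equals $B_k\bar u$ by \eqref{factor}.
In their notation, our $H_1$ is
\begin{align*}
A_4^\T A_1^{-1}
&+(1-\eta_0)\Big(\frac{\boxed{\gamma_0B_2}}{B_1^2}C_1^\T-\frac{1}{B_1}C_1^\T
-\frac{\gamma_0}{B_1}C_2^\T\Big)A_1^{-1}\\
&+\frac{(1-\eta_0)\gamma_0}{B_1^2}\Big(\boxed{B_2^2}-B_1B_3\Big)
e_p^\T A_2^{-1}A_3A_1^{-1}.
\end{align*}
The arXiv version has $B_2$ in both boxes. Example~\ref{ex2} shows that the
resulting variance is incorrect.
\end{remark}

\section{Examples}

The two examples justify the amendments and play no part in the proofs.
Consistency of least squares on a non-compact parameter set is known to need
care (Richardson and Bhattacharyya, 1986). Our first example adapts the
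familiar fact that a sinusoid of high frequency can reproduce any pattern of
signs (see Vapnik, 1995).

\begin{example}\label{ex1}\rm
Let $X_1$, $X_2$, $\epsilon$, and $R$ be independent, with $X_1$ and $X_2$
uniform on $[0,2\pi]$, $\epsilon$ uniform on $\{-1,1\}$, and $R$ uniform on
$\{0,1\}$. Let $\chi$ be an infinitely differentiable odd function with
$\chi'>0$ on $(-1,1)$ and $\chi=1$ on $[1,\infty)$. Put
\[
Y=X_2+\epsilon,\qquad
\mu(x;\xi)=x_2+\chi\{\xi\cos(x_1+\xi x_2)\},\qquad \Xi=\mathbb{R}.
\]
Then \eqref{model} holds with $\xi_0=0$ and $\theta_0=0$.

All the hypotheses of LQL are satisfied. Assumption~\ref{smooth} holds because
the data are bounded and the functions are smooth. The matrices $A_1$ and $A_2$
are positive definite because $u=\chi'(0)\cos X_1$ and $z=(1,X_1,X_2)^\T$.
Since $X_1+\xi X_2$ is uniform modulo $2\pi$, we have
$\e\{R\epsilon(\xi)^2\}=[1+\e\{\chi^2(\xi\cos X_1)\}]/2$, so $\xi_0$ is
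identifiable. Differentiating gives
\[
\xi\,\e\{S_{11}(\xi)\}=-\tfrac12\e\{T\chi(T)\chi'(T)\}<0
\quad(\xi\ne0),\qquad T=\xi\cos X_1 .
\]
Also, $\theta^\T\e\{S_{12}(\theta,0)\}
=\e[\{1/2-\pi(\theta,0)\}\theta^\T z]>0$ for $\theta\ne0$. The population root
is therefore unique.

Kronecker's theorem states that if $2\pi,a_1,\ldots,a_n$ are linearly
independent over the rationals, then the vectors $k(a_1,\ldots,a_n)$,
$k=2,3,\ldots$, are dense modulo $2\pi$ (Hardy and Wright, 1979, Theorem~442).
It applies almost surely to $a_i=x_{i2}$. Put $b_i=r_i\epsilon_i+1-r_i$, which
is $\pm1$. There is then a least integer $k\ge2$ such that
$b_i\cos(x_{i1}+kx_{i2})>1/2$ for all $i$. For this $k$ we have
$\mu(x_i;k)=x_{i2}+b_i$, so the residual sum of squares is zero.

Consequently, as soon as there is one respondent, every least-squares minimizer
has $|\hat\xi|\ge1$, because $|\chi|<1$ on $(-1,1)$. Moreover, the minimizer
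$\hat\xi=k$ gives $\hat m=0$ and
$\hat\tau=n^{-1}\sum_i(x_{i2}+b_i)\to\tau_0+1/2$. Both conclusions thus fail
without Assumption~\ref{tight}.
\end{example}

\begin{example}\label{ex2}\rm
Take any case of Theorem~\ref{thm2} with $m_0\bar u\ne0$, such as a linear
model with an intercept, normal errors, and $\gamma_0\ne0$. By
Remark~\ref{misprint}, the printed $H_1$ adds to $D^\T S$ the term
\[
(1-\eta_0)\big\{(1-\gamma_0)m_0\bar u^\T
+\gamma_0B_1^{-2}(B_2-B_2^2)e_p^\T A_2^{-1}A_3\big\}A_1^{-1}S_{11}.
\]
Now change units, replacing $(Y,\mu)$ by $(cY,c\mu)$. This multiplies
$\hat\tau-\tau_0$, $m_0$, $\bar u$, and $B_2$ by $c$, and divides $\gamma_0$ by
$c$. It leaves $\eta_0$, $B_1$, $e_p^\T A_2^{-1}A_3$, and $A_1^{-1}S_{11}$
unchanged. As $c\to\infty$, the printed variance therefore has exact order
$c^4$, whereas the true asymptotic variance is proportional to $c^2$.
\end{example}

\section{Concluding remarks}

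The proof is short for two reasons. Every estimator is treated as a minimizer,
and at a minimizer over a ball the gradient has no outward component. This
single inequality replaces the existence and consistency arguments for
$\hat\theta$, $\hat m$, and $\hat\tau$, and for $\hat\xi$ as well in a linear
model. In addition, the ratio in \eqref{tauhat} is never split into numerator
and denominator. Its sensitivities to $\gamma$ and $\xi$ then appear directly
as the non-respondents' error variance $v_0$ and minus the respondents' mean
gradient $\bar u$, and the vectors $C_1$ and $C_2$ never arise.

\section*{Appendix: Proofs}

\subsection*{Proof of Lemma~\ref{lem}}

Let $\lambda>0$ be the smallest eigenvalue of $J_t$. By (i) and Taylor's
theorem, there are $\rho>0$ and an integrable $G\ge0$ such that
\[
|f(t_0+h,s_0+k)-f-(\nabla_tf)h-(\nabla_sf)k|\le G(|h|^2+|k|^2)
\qquad(|h|,|k|\le\rho).
\]
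Put $L=\e(G)+1$, decrease $\rho$ so that $L\rho\le\lambda/4$, and let $U$ have
radius $\rho$. Take $k=\hat s-s_0$. By (ii) and the law of large numbers,
\begin{align*}
Z_n&:=\Pn f+J_sk=O_p(n^{-1/2}),\\
\delta_n&:=|\Pn\nabla_tf-J_t|+n^{1/2}|k|\,(|\Pn\nabla_sf-J_s|+L|k|)=o_p(1).
\end{align*}
With probability tending to one, $|k|\le\rho$, $\Pn G\le L$, and
$\delta_n\le\lambda/4$. On this event, averaging the Taylor bound gives
\begin{equation}\label{key}
|\nabla Q_n(t_0+h)-Z_n-J_th|\le\delta_n(|h|+n^{-1/2})+L|h|^2
\qquad\mbox{for all }|h|\le\rho .
\end{equation}

The continuous function $Q_n$ attains its minimum on $U$. Let $t_0+h$ be any
minimizer or stationary point on $U$. The derivative of $Q_n$ there in the
direction of the centre is non-negative, so by \eqref{key},
\[
0\ge h^\T\nabla Q_n(t_0+h)\ge
|h|\,\big(\lambda|h|/2-|Z_n|-\delta_nn^{-1/2}\big).
\]
Hence $|h|\le2(|Z_n|+\delta_nn^{-1/2})/\lambda=O_p(n^{-1/2})$. With probability
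tending to one this bound is less than $\rho$, so that all such points are
interior to $U$ and have $\nabla Q_n=0$. Then \eqref{key} reads
$Z_n+J_th\doteq0$, which is \eqref{expansion}.

If $Q_n$ is convex, an interior minimizer on $U$ is a global minimizer. The set
of global minimizers is thus convex, meets the interior of $U$, and misses its
boundary. It therefore lies in $U$. \eop

\subsection*{Proof of Theorem~\ref{thm1}}

We apply Lemma~\ref{lem} to the first two rows of Table~\ref{steps}. For both,
condition (i) is Assumption~\ref{smooth}(b). By \eqref{factor} and
$\e(R|X)=\pi_0$, the vectors $S_{11}=R\epsilon u$ and $S_{12}=(R-\pi_0)z$ have
mean zero and variances $\sigma^2A_1$ and $A_2$. They are uncorrelated, because
$\e(S_{11}|X,R)=0$ and $S_{12}$ is a function of $(X,R)$.

\medskip\noindent{\it Step 1.}
Here $\nabla_\xi f=Ruu^\T-R\epsilon\nabla_\xi^2\mu(X;\xi_0)$, which has mean
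$A_1$ by \eqref{factor} and Assumption~\ref{smooth}(a). The lemma gives
\begin{equation}\label{e1}
\hat\xi-\xi_0\doteq A_1^{-1}\Pn S_{11},
\end{equation}
provided that $\pr(\hat\xi\in U)\to1$. If $\mu$ is linear in $\xi$, this is the
last assertion of the lemma.

In general we use Wald's argument. Let $K\subset\Xi$ be compact and let $K'$ be
$K$ minus the interior of $U$. For $\xi\in K'$, conditioning on $(X,R)$ gives
\[
\e\{q(\xi)\}=\e\{q(\xi_0)\}+\tfrac12\e[R\{\mu(X;\xi)-\mu(X;\xi_0)\}^2]
>\e\{q(\xi_0)\},
\]
where the left side may be infinite. As $q$ is non-negative and continuous,
monotone convergence provides a neighbourhood $N$ of $\xi$ with
$\e(\inf_Nq)>\e\{q(\xi_0)\}$. Finitely many such neighbourhoods cover $K'$. By
the law of large numbers, $\Pn\inf_Nq>\Pn q(\xi_0)$ for all of them with
probability tending to one. Thus $\pr(\hat\xi\in K')\to0$, and
Assumption~\ref{tight} yields $\pr(\hat\xi\in U)\to1$.

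\medskip\noindent{\it Step 2.}
Here
\[
\nabla_\theta f=\pi_0(1-\pi_0)zz^\T,\qquad
\nabla_\xi f=\gamma_0\pi_0(1-\pi_0)zu^\T+(R-\pi_0)e_pu^\T .
\]
The last term is integrable, since $\e(|R-\pi_0||u|)\le2\e(R|u|)$, and it has
mean zero. The two means are therefore $A_2$ and $\gamma_0A_3$. The loss is
convex, so $\hat\theta$ exists with probability tending to one and
\begin{equation}\label{e2}
\hat\theta-\theta_0\doteq
-A_2^{-1}\{\Pn S_{12}+\gamma_0A_3(\hat\xi-\xi_0)\}.
\end{equation}

By \eqref{e1}, \eqref{e2}, and the central limit theorem,
$\sqrt n(\hat\xi-\xi_0,\hat\theta-\theta_0)$ converges in distribution to
$(W_1,\,W_2-\gamma_0A_2^{-1}A_3W_1)$, where $W_1\sim N(0,\sigma^2A_1^{-1})$ and
$W_2\sim N(0,A_2^{-1})$ are independent. This vector has variance $\Sigma$.
\eop

\subsection*{Proof of Theorem~\ref{thm2}}

We apply Lemma~\ref{lem} to the last two rows of Table~\ref{steps}, whose
losses are convex. Denote their gradients by $f_3$ and $f_4$. By \eqref{tilt},
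at the true values,
\begin{equation}\label{f34}
-f_3=(w\epsilon-B_2)-m_0(w-B_1),\qquad
-f_4=\{\mu(X;\xi_0)-\mu_0\}-m_0(R-\eta_0).
\end{equation}
These are linear in $S$, so they have mean zero and finite variance.

\medskip\noindent{\it Step 3.}
Here
\[
\nabla_mf_3=w,\qquad \nabla_\gamma f_3=w\epsilon(m_0-\epsilon),\qquad
\nabla_\xi f_3=(w-\gamma_0f_3)u^\T .
\]
By \eqref{factor}, \eqref{tilt}, and $\e(f_3)=0$, their means are $B_1$,
$-B_1v_0$, and $B_1\bar u^\T$.

For condition (i), Assumption~\ref{smooth}(c) bounds the second derivatives of
$f_3$ in $(\gamma,\xi)$. The other non-zero second derivatives are the first
derivatives of $w(\gamma,\xi)$. At the true values these equal $w\epsilon$ and
$-\gamma_0wu$, which are integrable, and nearby they change by at most a
constant multiple of $g$. Hence
\begin{equation}\label{e3}
\hat m-m_0\doteq-B_1^{-1}\Pn f_3+v_0(\hat\gamma-\gamma_0)
-\bar u^\T(\hat\xi-\xi_0).
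\end{equation}

\medskip\noindent{\it Step 4.}
Condition (i) is Assumption~\ref{smooth}(a). The derivatives of $f_4$ in
$\tau$, $m$, and $\xi$ have means $1$, $-(1-\eta_0)$, and $-A_4^\T$. Hence
\begin{equation}\label{e4}
\hat\tau-\tau_0\doteq-\Pn f_4+(1-\eta_0)(\hat m-m_0)+A_4^\T(\hat\xi-\xi_0).
\end{equation}

Substitute \eqref{e3}, \eqref{e2}, and \eqref{e1} in turn into \eqref{e4},
using $\hat\gamma-\gamma_0=e_p^\T(\hat\theta-\theta_0)$. This gives
\[
\hat\tau-\tau_0\doteq
\Pn\Big(-f_4-\frac{1-\eta_0}{B_1}f_3+H_2S_{12}+H_1S_{11}\Big),
\]
and the right side equals $D^\T\Pn S$ by \eqref{f34}. The central limit theorem
completes the proof. \eop

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}

\item Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of
parameters subject to restraints. {\it Annals of Mathematical Statistics}
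{\bf 29}, 813--828.

\item Cram\'er, H. (1946). {\it Mathematical Methods of Statistics}. Princeton
University Press.

\item Hardy, G. H. and Wright, E. M. (1979). {\it An Introduction to the Theory
of Numbers}, 5th edition. Oxford University Press.

\item Hjort, N. L. and Pollard, D. (2011). Asymptotics for minimisers of convex
processes. arXiv:1107.3806 (first circulated in 1993).

\item Kim, J. K. and Yu, C. L. (2011). A semiparametric estimation of mean
functionals with nonignorable missing data. {\it Journal of the American
Statistical Association} {\bf 106}, 157--165.

\item Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth
M-estimators. arXiv:1809.05172.

\item Li, P., Qin, J. and Liu, Y. (2025). Instability of inverse probability
weighting methods and a remedy for non-ignorable missing data.
arXiv:2507.17137.

\item Liu, Y., Li, P. and Qin, J. (2022). Full-semiparametric-likelihood-based
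inference for non-ignorable missing data. {\it Statistica Sinica} {\bf 32},
271--292.

\item Newey, W. K. (1984). A method of moments interpretation of sequential
estimators. {\it Economics Letters} {\bf 14}, 201--206.

\item Newey, W. K. and McFadden, D. (1994). Large sample estimation and
hypothesis testing. In {\it Handbook of Econometrics}, Volume~4, 2111--2245.
Elsevier.

\item Richardson, G. D. and Bhattacharyya, B. B. (1986). Consistent estimators
in nonlinear regression for a noncompact parameter space. {\it Annals of
Statistics} {\bf 14}, 1591--1596.

\item Riddles, M. K., Kim, J. K. and Im, J. (2016). A
propensity-score-adjustment method for nonignorable nonresponse. {\it Journal
of Survey Statistics and Methodology} {\bf 4}, 215--245.

\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge
University Press.

\item Vapnik, V. N. (1995). {\it The Nature of Statistical Learning Theory}.
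Springer.

\item Wald, A. (1949). Note on the consistency of the maximum likelihood
estimate. {\it Annals of Mathematical Statistics} {\bf 20}, 595--601.

\end{list}

\end{document}
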